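# Best maxisets for linear and adaptive procedures

Claude

*Autonomous unpublished manuscript*

**Abstract**

In the heteroscedastic white noise model with $l_p$-risk, we determine all noise sequences for which a linear procedure cannot be outperformed, maxisets being compared through their solid parts. At polynomial rates, either a linear procedure is best among all procedures, or every procedure is outperformed. We then identify the ideal maxiset of adaptive procedures and determine exactly when one of them attains it. For noise levels $\exp(k^b)$ and the rate $\varepsilon^\alpha$, the two conditions are $b\ge1$ and $b\ge 2/(2+\max(2,\alpha p))$.

*Key words:* adaptation, admissibility, heteroscedastic white noise model, inverse problems, linear estimators, maxisets

## 1 Introduction

The maxiset of a procedure is the set of signals that it estimates at a prescribed rate (Kerkyacharian and Picard (2000), Cohen, DeVore, Kerkyacharian and Picard (2001)). A procedure is said to be outperformed when another one has a strictly larger maxiset. Rivoirard (2004) made such a comparison in the model

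$$x_k=\theta_k+\varepsilon\sigma_k\xi_k,\qquad \xi_k\overset{iid}{\sim}\mathcal N(0,1),\quad k\in\mathbb N^*, \tag{1}$$

where the $\sigma_k>0$ are known. For polynomial $\sigma$ and a particular cut-off, he showed that linear estimates $(\lambda_kx_k)_k$ are outperformed by adaptive thresholding. He expected thresholding to remain preferable for exponential $\sigma$ and logarithmic rates.

The weight of such a verdict depends on whether any procedure escapes it. We therefore ask:

- for which $\sigma$ is there a linear procedure, or any procedure, that nothing outperforms?
- for which $\sigma$ is there an adaptive procedure that no adaptive procedure outperforms?

We compare the solid parts of maxisets (Definition 1), which discards superefficiency at isolated points. For the $l_p$-risk, both answers depend on $\sigma$ only through

$$D(t)=t^{-p}\sum_{k:\ \sigma_k\le t}\sigma_k^p\ \in[0,\infty].$$

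With $\kappa=\max(1,\alpha p/2)$, we obtain the following equivalences, where $t\to\infty$.

| Rate | Property | Holds if and only if | Example of $\sigma_k$ |
|---|---|---|---|
| $\varepsilon^\alpha\log^\beta(1/\varepsilon)$ | a linear procedure is best | $D(t)=O(1)$ | $e^k$ |
| $\varepsilon^\alpha\log^\beta(1/\varepsilon)$ | some procedure is best | $D(t)=O(1)$ | $e^k$ |
| $\varepsilon^\alpha\log^\beta(1/\varepsilon)$ | some adaptive procedure is best among adaptive ones | $D(t)=O(\log^\kappa t)$ | $\exp(k^{1/(1+\kappa)})$ |
| $\log^{-s}(1/\varepsilon)$ | a linear procedure is best | $D(t)\le t^{O(1)}$ | $k^b$, $b>0$ |
| $\log^{-s}(1/\varepsilon)$ | some procedure is best | $D(t)\le\exp(t^{O(1)})$ | $\log^b(k+1)$, $b>0$ |

When no procedure is best, every procedure is outperformed, and the same holds within the adaptive class. The fourth line shows that the advantage expected for thresholding under exponential noise does not occur. We also determine when an adaptive procedure can match a projection estimate tuned to the rate.

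Earlier results on ideal maxisets concern particular families, such as limited and elitist rules (Autin, Picard and Rivoirard (2006)) or tree-structured rules (Autin, Freyermuth and von Sachs (2011)). Autin, Freyermuth and von Sachs (2012) combined thresholding rules with non-nested maxisets, and Lemma 2 below does so for arbitrary procedures. For inverse problems, Hohage and Weidling (2017) described the maxisets of spectral methods, and Rochet (2011) mimicked the ideal projection up to a logarithmic factor. The logarithmic price of adaptation under exponential noise is due to Tsybakov (2000). To our knowledge, the criteria above are new.

Section 2 sets up the comparison and the sequence spaces. Section 3 answers the first question and section 4 the second.

## 2 Model and sequence spaces

We fix $1\le p<\infty$ and an arbitrary positive sequence $\sigma$, and we write $\|\cdot\|$ for the $l_p$-norm. Weighted norms reduce to this case by rescaling $\theta$ and $\sigma$. A *procedure* is a family $\hat\theta=(\hat\theta_\varepsilon)$ of possibly randomized estimators of $\theta\in l_p$, with risk $R_\varepsilon(\hat\theta,\theta)=(\mathbb E\|\hat\theta_\varepsilon-\theta\|^p)^{1/p}$. It is *linear* if $\hat\theta_\varepsilon=(\lambda_k(\varepsilon)x_k)_k$ with non-random real weights.

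A *rate* is a non-decreasing function $\rho:(0,\infty)\to(0,\infty)$ that tends to $0$ at $0$ and satisfies, for some $\gamma<1$,

$$\rho(\Lambda\varepsilon)\le\Lambda^\gamma\rho(\varepsilon),\qquad \Lambda\ge1,\ \varepsilon>0. \tag{2}$$

Then $t(\delta)=\rho(\delta)/\delta$ is continuous and non-increasing, and tends to $\infty$ as $\delta\to0$. The rate is *logarithmic* if it equals $\log^{-s}(1/\varepsilon)$ near $0$, with $s>0$. It is *polynomial* if it equals $\varepsilon^\alpha\log^\beta(1/\varepsilon)$ near $0$, with $0<\alpha<1$ and $\beta\in\mathbb R$. In the polynomial case, for small $\delta$,

$$\rho(\delta/\Lambda)\le\Lambda^{-\alpha/2}\rho(\delta),\qquad\Lambda\ge1. \tag{3}$$

**Definition 1** *The maxiset and the solid maxiset of $\hat\theta$ at the rate $\rho$ are*

$$MS(\hat\theta)=\{\theta\in l_p:\ R_\varepsilon(\hat\theta,\theta)=O(\rho(\varepsilon))\text{ as }\varepsilon\to0\},$$

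$$SM(\hat\theta)=\{\theta\in l_p:\ \theta'\in MS(\hat\theta)\text{ whenever }|\theta'_k|\le|\theta_k|\text{ for all }k\}.$$

*We say that $\tilde\theta$ outperforms $\hat\theta$ if $SM(\hat\theta)\subsetneq SM(\tilde\theta)$. Within a class of procedures, $\hat\theta$ is admissible if no member outperforms it, and best if $SM(\hat\theta)$ contains the solid maxiset of every member.*

For the $l_p$-maxisets computed by Rivoirard (2004), $MS$ and $SM$ coincide.

**Definition 2** *Let*

$$I_\varepsilon(\theta)=\Big(\sum_k\min(|\theta_k|,\varepsilon\sigma_k)^p\Big)^{1/p},\qquad J_\eta(\theta)=\sup\Big\{\|\theta'\|:\ |\theta'_k|\le|\theta_k|\ \forall k,\ \sum_k(\theta'_k/\sigma_k)^2\le\eta^2\Big\}.$$

*We set $W(\rho)=\{\theta\in l_p: I_\varepsilon(\theta)=O(\rho(\varepsilon))\}$ and, for a polynomial rate,*

$$V(\rho)=\Big\{\theta\in W(\rho):\ J_{\varepsilon\sqrt{\log(1/\varepsilon)}}(\theta)=O(\rho(\varepsilon))\Big\}.$$

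The quantity $I_\varepsilon$ is the usual ideal risk, and $W(\varepsilon^\alpha)$ is the part of the weak space $wl_{p,p(1-\alpha)}(\sigma)$ that lies in $l_p$. The quantity $J_\eta(\theta)$ is the modulus of continuity of the inverse problem on the hyperrectangle with corner $\theta$. Let $\bar\rho$ be the polynomial rate with parameters $(\alpha,\beta-\alpha/2)$. Since $\bar\rho(\varepsilon\sqrt{\log(1/\varepsilon)})\sim\rho(\varepsilon)$, the condition on $J$ also reads $J_\eta(\theta)=O(\bar\rho(\eta))$.

For $\Phi=I$ or $J$, the quantity $\Phi_\varepsilon(\theta)$ is non-decreasing in $\varepsilon$ and in each $|\theta_k|$, and it is subadditive over sums with disjoint supports. It is $O(\varepsilon)$ when $\theta$ has finite support. Moreover, $\Phi_{\Lambda\varepsilon}\le\Lambda\Phi_\varepsilon$ for $\Lambda\ge1$, and $\Phi_\varepsilon(c\theta)=c\,\Phi_{\varepsilon/c}(\theta)$ for $c>0$.

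We shall use the Gaussian isoperimetric inequality (Borell (1975)): if $\mathbb P(\xi\in S)\ge1/2$, then outside an event of probability at most $e^{-r^2/2}$ we have $\xi=\zeta+h$ with $\zeta\in S$ and $\|h\|_2\le r$.

**Notations:** Operations and inequalities on sequences are coordinatewise. We write $z=\varepsilon\sigma\xi$, $L=L(\varepsilon)=\log(1/\varepsilon)$ and $\nu(A)=\sum_{k\in A}\sigma_k^p$. Positive constants $c,C$ may change from line to line. Note that $\mathbb E\||\theta|\wedge|z|\|^p\le CI_\varepsilon(\theta)^p$.

## 3 Best maxisets and linear estimates

Put $g_1(y)=(1+y)^{1/p}$ and $g_2(y)=\sqrt{\log(e+y)}$. For $i=1,2$, consider the condition

$$(C_i):\qquad \rho(\delta)=O\left(\rho\Big(\frac{\delta}{g_i(D(t(\delta)))}\Big)\right)\quad\text{as }\delta\to0,$$

which is regarded as false if $D$ takes the value $\infty$.

**Theorem 1** *Let $\rho$ be any rate, and consider the class of all procedures.*

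1. *The union of the solid maxisets is $W(\rho)$. A procedure is admissible if and only if its solid maxiset is $W(\rho)$, and it is then best.*
2. *Some linear procedure is admissible if and only if $(C_1)$ holds. A projection estimate is then best.*
3. *Some procedure is admissible if and only if $(C_2)$ holds. A hard thresholding rule is then best.*

We need two lemmas. The first uses the sparse two-point priors of Donoho and Johnstone (1994) at infinitely many noise levels at once.

**Lemma 1** *Let $E_n$ be disjoint finite sets, $\varepsilon_n\to0$, $0<\pi_n\le1/2$ and $a_k\ge0$. Put $M_n^p=\pi_n\sum_{k\in E_n}a_k^p$. Suppose that $M_n/\rho(\varepsilon_n)\to\infty$ and that, for $k\in E_n$,*

$$a_k\le\varepsilon_n\sigma_k\sqrt{2\log(1/\pi_n)},\qquad a_k^p\le2M_n^p.$$

*Let $\theta_k=a_k\omega_k$ for $k\in E_n$, where the $\omega_k$ are independent Bernoulli variables with parameter $\pi_n$, and let $\theta_k=0$ outside $\bigcup_n E_n$. Then no maxiset contains $\theta$ almost surely.*

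**Proof of Lemma 1:** We work at the level $\varepsilon_n$. For $k\in E_n$, let $\hat\omega_k=\mathbf 1\{\hat\theta_k>a_k/2\}$, so that $|\hat\theta_k-\theta_k|\ge(a_k/2)\mathbf 1\{\hat\omega_k\ne\omega_k\}$.

Given $x$ and the randomization, these error indicators are independent. The $k$-th has probability at least $\min_j\mathbb P(\omega_k=j\mid x_k)$. As the $x_k$ are independent, the indicators stochastically dominate independent Bernoulli variables with parameters

$$\int\min\{\pi_n\varphi(y-u_k),(1-\pi_n)\varphi(y)\}\,dy,\qquad u_k=\frac{a_k}{\varepsilon_n\sigma_k},$$

where $\varphi$ is the standard normal density. For $y\le u_k$ we have $\pi_n\varphi(y-u_k)\le\pi_ne^{u_k^2/2}\varphi(y)\le2(1-\pi_n)\varphi(y)$. So the integral is at least $\pi_n/4$.

Hence $\|\hat\theta-\theta\|^p$ stochastically dominates $Z=\sum_{k\in E_n}(a_k/2)^p\omega'_k$, where the $\omega'_k$ are independent Bernoulli variables with parameter $\pi_n/4$. We have $\mathbb EZ=2^{-p}M_n^p/4$, and each weight is at most $8\mathbb EZ$. Thus $\mathbb EZ^2\le9(\mathbb EZ)^2$, and the Paley–Zygmund inequality gives

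$$\mathbb P(\|\hat\theta_{\varepsilon_n}-\theta\|\ge M_n/16)\ge\mathbb P(Z\ge\mathbb EZ/2)\ge1/36.$$

If $\theta\in MS(\hat\theta)$ almost surely, the left side tends to $0$, by Markov's inequality given $\theta$ and dominated convergence. This is a contradiction. □

The second lemma merges two procedures. It borrows Gaussian sample splitting (Nemirovski (2000)) and the median device of Nemirovski and Yudin (1983). We call a procedure *adaptive* if its risk at each finitely supported $\theta$ is $O(\varepsilon^{\alpha'})$ for every $\alpha'<1$.

**Lemma 2** *For any procedures $\hat\theta^1,\hat\theta^2$ there is a procedure $\tilde\theta$ such that*

$$MS(\tilde\theta)\supset\big(MS(\hat\theta^1)\cup MS(\hat\theta^2)\big)\cap W(\rho).$$

*If $\rho$ is polynomial and $\hat\theta^1,\hat\theta^2$ are adaptive, then $\tilde\theta$ is adaptive.*

**Proof of Lemma 2:** By adding simulated Gaussian noise to $x$, we obtain four independent observations of (1) at the level $2\varepsilon$. Apply $\hat\theta^i_{2\varepsilon}$ to the first three, and let $a^i$ be a member of the closest pair of outputs.

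If $X_1,X_2,X_3$ are the three errors in norm, then $\|a^i-\theta\|$ is at most three times their median. The $2p$-th power of the median is at most $\sum_{j<l}X_j^pX_l^p$. Hence $\mathbb E\|a^i-\theta\|^{2p}\le CR_{2\varepsilon}(\hat\theta^i,\theta)^{2p}$. Set

$$B_i=\{k:|a^i_k|>\varepsilon\sigma_k\},\qquad v_i=\varepsilon^p\nu(B_i),\qquad Q_i=v_i+\|\theta\mathbf 1_{B_i^c}\|^p.$$

The number $|a^i_k-\theta_k|+(|\theta_k|\wedge\varepsilon\sigma_k)$ is at least $\varepsilon\sigma_k$ on $B_i$ and at least $|\theta_k|$ off $B_i$. Therefore

$$\mathbb EQ_i^2\le C\big(R_{2\varepsilon}(\hat\theta^i,\theta)+I_\varepsilon(\theta)\big)^{2p}. \tag{4}$$

Let $A$ be the set $B_i$ with the smaller $v_i$, ties being broken arbitrarily. Put $B=(B_1\cup B_2)\setminus A$, $v=\max(v_1,v_2)$ and $\tau^p=v^2/\rho(\varepsilon)^p$. With $y$ the fourth observation, define

$$\tilde\theta_\varepsilon=y\mathbf 1_A+y\mathbf 1_B\,\mathbf 1\{\|y\mathbf 1_B\|>\tau\}.$$

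We condition on $a^1,a^2$ and put $N=\|(y-\theta)\mathbf 1_B\|$, so that $\mathbb EN^{2p}\le Cv^2$. If $v$ is $0$ or $\infty$, the error on $B$ is $\|\theta\mathbf 1_B\|$. Otherwise it is bounded both by $N+\tau$ and by $\|\theta\mathbf 1_B\|+N\mathbf 1\{N>\tau/2\}$, and

$$\mathbb EN^p\mathbf 1\{N>\tau/2\}\le Cv^2/\tau^p=C\rho(\varepsilon)^p.$$

So the conditional expectation of $\|\tilde\theta_\varepsilon-\theta\|^p$ satisfies two bounds:

- it is at most $C(Q_i+\rho(\varepsilon)^p)$, where $i$ is the index defining $A$;
- it is at most $C(Q_i+Q_i^2/\rho(\varepsilon)^p)$, where $i$ is the other index.

With (4), this proves the inclusion.

In the adaptive case, let $\theta$ have finite support and let $\alpha<\alpha'<1$. By (4), $\mathbb EQ_i^2=O(\varepsilon^{2p\alpha'})$ for both indices. The second bound then gives a risk $O(\varepsilon^{\alpha'})$. □

**Proof of Theorem 1:** *Part 1.* We first follow the hyperrectangle argument of Donoho, Liu and MacGibbon (1990). If $\theta^\circ\in W(\rho)$, the projection on $\{k:|\theta^\circ_k|>\varepsilon\sigma_k\}$ has risk at most $CI_\varepsilon(\theta^\circ)$ whenever $|\theta|\le|\theta^\circ|$. So its solid maxiset contains $\theta^\circ$.

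Let now $\theta^\circ\in l_p\setminus W(\rho)$. Finitely many coordinates contribute $O(\varepsilon)=o(\rho(\varepsilon))$ to $I_\varepsilon$. We can therefore choose $\varepsilon_n\to0$ and disjoint finite sets $E_n$ such that the numbers $a_k=|\theta_k^\circ|\wedge\varepsilon_n\sigma_k$, $k\in E_n$, satisfy $\|a\mathbf 1_{E_n}\|\ge n\rho(\varepsilon_n)$. Lemma 1 with $\pi_n=1/2$ shows that $\theta^\circ$ lies in no solid maxiset.

Finally, suppose that $SM(\hat\theta)$ misses some $\theta^\circ\in W(\rho)$. Merging $\hat\theta$ with the above projection by Lemma 2 gives a procedure that outperforms $\hat\theta$.

*Sufficiency in parts 2 and 3.* Let $g$ be $g_1$ or $g_2$, and suppose that $\rho(\delta)<C_0\rho(\delta/g(D(t(\delta))))$ for small $\delta$. For small $\varepsilon$, choose $\delta$ with $\rho(\delta)=C_0\rho(\varepsilon)$, and put $t=t(\delta)$ and $F=\{k:\sigma_k\le t\}$. Then $\delta\to0$ with $\varepsilon$, and the monotonicity of $\rho$ gives

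$$\varepsilon\,g(D(t))\le\delta. \tag{5}$$

Let $\theta\in W(\rho)$. By (2), there is a fixed $\Lambda\ge1$ such that $I_{\Lambda\delta}(\theta)\le\Lambda\rho(\delta)=\Lambda\delta t$ for small $\delta$. This forces $|\theta_k|<\Lambda\delta\sigma_k$ for $k\notin F$. Hence

$$\|\theta\mathbf 1_{F^c}\|\le I_{\Lambda\delta}(\theta)=O(\rho(\varepsilon)).$$

Under $(C_1)$, take the estimate $x\mathbf 1_F$. By (5), $\mathbb E\|z\mathbf 1_F\|^p=C\varepsilon^pt^pD(t)\le C\rho(\delta)^p$, so its risk is $O(\rho(\varepsilon))$.

Under $(C_2)$, keep $x_k$ only if $k\in F$ and $|x_k|>4\delta\sigma_k$. The error at $k\in F$ is at most

$$(|\theta_k|\wedge6\delta\sigma_k)+3|z_k|\mathbf 1\{|\xi_k|>2\delta/\varepsilon\}.$$

The first terms have norm at most $6I_\delta(\theta)=O(\rho(\varepsilon))$. By the Cauchy–Schwarz inequality and (5), the expected sum of the $p$-th powers of the second terms is at most $C\varepsilon^pt^pD(t)e^{-\delta^2/\varepsilon^2}\le C\rho(\delta)^p$.

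*Necessity in parts 2 and 3.* Suppose that the condition fails for $g$. We claim that there are $\delta_n\to0$ and disjoint finite sets $E_n\subset\{k:\sigma_k\le t_n\}$, where $t_n=t(\delta_n)$, such that

$$D_n:=t_n^{-p}\nu(E_n)\ge3,\qquad \rho(\delta_n)\ge4^n\rho(\varepsilon_n),\qquad \varepsilon_n:=\delta_n/g(D_n). \tag{6}$$

If $D$ takes the value $\infty$, each $D_n$ can be made as large as we wish. Otherwise, the ratio $\rho(\delta)/\rho(\delta/g(D(t(\delta))))$ tends to $\infty$ along some sequence $\delta\to0$, and by (2) so does $D(t(\delta))$. The finitely many indices already used contribute $o(1)$ to $D(t(\delta))$, so we can arrange $D_n\ge D(t_n)/2$. Since $g(y/2)\ge g(y)/2$, this divides the ratio by at most $2$. The claim follows.

For subsets $A_n\subset E_n$, put

$$u^n=\delta_n\sigma\mathbf 1_{A_n},\qquad r_n=\nu(A_n)^{1/p}/t_n,\qquad\theta=\sum_n2^{-n}u^n. \tag{7}$$

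Then $\|u^n\|=r_n\rho(\delta_n)$, and $I_\varepsilon(u^n)=r_nt_n(\varepsilon\wedge\delta_n)\le r_n\rho(\varepsilon)$ for all $\varepsilon$. By scaling and (2),

$$I_\varepsilon(\theta)\le\rho(\varepsilon)\sum_n2^{-n(1-\gamma)}r_n, \tag{8}$$

and $\theta\in W(\rho)$ whenever this series converges.

If $g=g_2$, put each $k\in E_n$ in $A_n$ independently with probability $\pi_n=1/D_n$. Then $\mathbb Er_n^p=1$, so $\theta\in W(\rho)$ almost surely. Lemma 1 applies with $a_k=2^{-n}\delta_n\sigma_k$, because $a_k\le M_n=2^{-n}\rho(\delta_n)$ and $g_2(D_n)^2\le2\log D_n$. Thus no maxiset contains $W(\rho)$.

If $g=g_1$, consider a linear procedure and let $F_n=\{k\in E_n:\lambda_k(\varepsilon_n)\ge1/2\}$. When $\nu(F_n)\ge\nu(E_n)/2$, its risk at $0$ is at least $c\,\varepsilon_nt_nD_n^{1/p}\ge c\rho(\delta_n)$. If this happens infinitely often, its maxiset misses $0$.

Otherwise, for large $n$ we can choose $A_n\subset E_n\setminus F_n$ with $1\le r_n^p\le2$. Then $\theta\in W(\rho)$, but at the level $\varepsilon_n$ the bias has norm at least $2^{-n-1}\rho(\delta_n)\ge2^{n-1}\rho(\varepsilon_n)$. So the maxiset misses $\theta$. Theorem 1 follows. □

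The conditions are explicit for the usual rates. For a polynomial rate, (2) and (3) show that $(C_1)$ and $(C_2)$ both mean $D(t)=O(1)$. Equivalently, $\sum_{\sigma_k\le1}\sigma_k^p<\infty$ and the intervals $(2^{j-1},2^j]$, $j\ge1$, contain a bounded number of the $\sigma_k$. In particular, *at a polynomial rate, every admissible procedure has the same solid maxiset as a linear one*.

For a logarithmic rate, $\rho(\delta)/\rho(\delta/g)=(1+\log g/L(\delta))^s$ and $\log t(\delta)\sim L(\delta)$. This gives the last two lines of the table.

**Remark 1** *Within the class of shrinkage rules $\hat\theta_k=\lambda_kx_k$, with arbitrary data-dependent or randomized $\lambda_k\in[0,1]$, Theorem 1 holds for ordinary maxisets. Indeed, the error is at least $|\theta_k|\wedge|z_k|$ when $\theta_kz_k<0$, so $MS(\hat\theta)\subset W(\rho)$. Moreover, in Lemma 2 we may replace $\tilde\theta_k$ by the nearer of $0$ and $x_k$, whose error is at most $2|\tilde\theta_k-\theta_k|+(|\theta_k|\wedge|z_k|)$.*

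Take for instance $\sigma_k=e^k$ and $\rho=L^{-s}$. Then

$$\|\theta\mathbf 1_{k\ge L}\|\le I_\varepsilon(\theta)\le\|\theta\mathbf 1_{k\ge L/2}\|+C\sqrt\varepsilon,$$

so $W(\rho)$ is the space $B^s_{p,\infty}$ of Rivoirard (2004). A projection estimate attains it, and by Remark 1 no thresholding rule gains a single further point.

## 4 Best maxisets and adaptive estimates

The best procedures of section 3 are tuned to the rate. We now consider the adaptive procedures defined before Lemma 2. This class is wide: it contains every procedure that attains each rate $\varepsilon^{\alpha'}$, $\alpha'<1$, up to logarithms, on some space containing the finitely supported sequences.

**Theorem 2** *Let $\rho$ be a polynomial rate with exponent $\alpha$, let $\kappa=\max(1,\alpha p/2)$, and consider the class of adaptive procedures.*

1. *The union of the solid maxisets is $V(\rho)$. A procedure is admissible if and only if its solid maxiset is $V(\rho)$, and it is then best.*
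2. *Some procedure is admissible if and only if $D(t)=O(\log^\kappa t)$.*
3. *A single procedure is best at all polynomial rates if and only if $D(t)=O(\log t)$.*

**Proof of Theorem 2:** *Every point of $V(\rho)$ is reached.* Fix $\theta^\circ\in V(\rho)$. Let $F$ be an initial segment of $\mathbb N^*$ whose length tends to $\infty$ as $\varepsilon\to0$, slowly enough that $\nu(F)\le L$. Let $y_k=0$ on $F$, and for $k\notin F$ let $y_k$ be the point of $[-|\theta_k^\circ|,|\theta_k^\circ|]$ nearest to $x_k$. Define

$$\hat\theta_\varepsilon=x\mathbf 1_F+y\,\mathbf 1\{\|y\|>\tau\}, \tag{9}$$

with $\tau=C_0I_\varepsilon(\theta^\circ)+J_{\varepsilon\sqrt{4pL}}(\theta^\circ)=O(\rho(\varepsilon))$.

The function $f(\xi)=\||\theta^\circ|\wedge\varepsilon\sigma|\xi|\|$ is subadditive and satisfies $f(h)\le J_{\varepsilon\|h\|_2}(\theta^\circ)$. For $C_0$ large, $f(\xi)\le C_0I_\varepsilon(\theta^\circ)$ with probability at least $1/2$. The isoperimetric inequality then gives $\mathbb P(f(\xi)>\tau)\le\varepsilon^{2p}$.

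If $|\theta|\le|\theta^\circ|$, the error of (9) is at most $\|z\mathbf 1_F\|+2f(\xi)+\tau$. So $\theta^\circ\in SM(\hat\theta)$. If $\theta$ is supported in $F$, then $\|y\|\le f(\xi)$, and the risk is at most

$$C\varepsilon L^{1/p}+\varepsilon\,(\mathbb Ef(\xi)^{2p})^{1/(2p)}=O(\varepsilon L^{1/p}).$$

So $\hat\theta$ is adaptive.

*No other point is reached.* We iterate the change of measure behind the constrained risk inequality of Brown and Low (1996). Let $\hat\theta$ be adaptive. By Theorem 1, it suffices to consider $\theta^\circ\in W(\rho)\setminus V(\rho)$. Put $c_0=(1-\alpha)/16$.

We choose inductively $\varepsilon_n\to0$ and sequences $u^n$ with finite disjoint supports and $|u^n|\le|\theta^\circ|$. Writing

$$\eta_n=\varepsilon_n\sqrt{c_0L(\varepsilon_n)},\qquad S_n=\sum_{j<n}u^j,\qquad\Omega_n=\{\|\hat\theta_{\varepsilon_n}-S_n\|>\rho(\varepsilon_n)\},$$

we require

$$\|u^n/\sigma\|_2\le\eta_n\le\eta_{n-1}/2,\qquad\|u^n\|\ge n\rho(\varepsilon_n),\qquad\mathbb P_{S_n}(\Omega_n)\le\varepsilon_n^{4c_0}.$$

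The last requirement holds for all small $\varepsilon_n$, by adaptivity with $\alpha'=(1+\alpha)/2$ and Markov's inequality. The first two can be met for arbitrarily small $\varepsilon_n$, because $\theta^\circ\notin V(\rho)$ and the indices already used contribute only $O(\eta_n)=o(\rho(\varepsilon_n))$ to $J_{\eta_n}(\theta^\circ)$.

Let $\theta=\sum_nu^n$. At the level $\varepsilon_n$, the likelihood ratio of $\theta$ against $S_n$ has second moment $\exp(\|(\theta-S_n)/\sigma\|_2^2/\varepsilon_n^2)\le\varepsilon_n^{-2c_0}$ under $\mathbb P_{S_n}$. Hence $\mathbb P_\theta(\Omega_n)\le\varepsilon_n^{c_0}\to0$. Off $\Omega_n$, the error at $\theta$ is at least $(n-1)\rho(\varepsilon_n)$. So $\theta\notin MS(\hat\theta)$, and $\theta^\circ\notin SM(\hat\theta)$.

Part 1 now follows from Lemma 2, as in Theorem 1.

*Necessity in part 2.* Suppose that $D(t)$ is not $O(\log^\kappa t)$. The function $t'(\delta)=t(\delta)L(\delta)^{-\kappa/p}$ is continuous, and $\log t'(\delta)\asymp L(\delta)$. Therefore

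$$t(\delta)^{-p}\,\nu\{k:\sigma_k\le t'(\delta)\}=D(t'(\delta))/L(\delta)^\kappa$$

is unbounded as $\delta\to0$. By (3), we can achieve (6) with $g=g_2$ and with the additional property

$$\sigma_k^p\le t_n^p/L(\delta_n)^\kappa,\qquad k\in E_n. \tag{10}$$

Take the random sequence (7) with $\pi_n=1/D_n$. It lies in $W(\rho)$ almost surely, and no maxiset contains it almost surely. It remains to show that it lies in $V(\rho)$ almost surely. By the argument giving (8), it suffices to prove that

$$J_\eta(u^n)\le C(1+r_n)\bar\rho(\eta)\qquad\text{for all }n\text{ and }\eta>0. \tag{11}$$

We drop the index $n$ and write $\ell=L(\delta)$ and $h=\eta/\delta$. A competitor in the definition of $J_\eta(u)$ has the form $\delta\sigma v$, with $|v|\le\mathbf 1_A$ and $\|v\|_2\le h$. We have

$$\sum_k\sigma_k^p|v_k|^p\le\sum_k\sigma_k^p|v_k|^{\alpha p}\le(1+r)^pt^p(h^2/\ell)^{\alpha p/2}.$$

For $\alpha p\ge2$, the last step follows from (10) and $\|v\|_{\alpha p}\le h$. For $\alpha p<2$, Hölder's inequality bounds the middle sum by $\nu(A)^{1-\alpha p/2}(\sum_k\sigma_k^pv_k^2)^{\alpha p/2}$, and we use (10) with $\kappa=1$.

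Thus $J_\eta(u)\le(1+r)\eta^\alpha\ell^{\beta-\alpha/2}$, which gives (11) for $\delta\le\eta\le\delta\sqrt\ell$. For larger $\eta$, we use $J_\eta(u)\le\|u\|=r\rho(\delta)\le Cr\bar\rho(\delta\sqrt\ell)$. For $\eta\le\delta$, the constraint $|v_k|\le1$ is automatic, so $J_\eta(u)=(\eta/\delta)J_\delta(u)$, while $(\eta/\delta)\bar\rho(\delta)\le\bar\rho(\eta)$. This proves (11).

*Sufficiency in part 2.* Suppose that $D(t)=O(\log^{\kappa_0}t)$ with $1\le\kappa_0\le\kappa$. We construct a procedure that depends on $\sigma$, $p$ and $\kappa_0$ only.

Let $G_0=\{k:\sigma_k\le1\}$ and $G_j=\{k:2^{j-1}<\sigma_k\le2^j\}$ for $j\ge1$. Then $\nu(G_0)<\infty$, and $G_j$ has at most $Cj^{\kappa_0}$ elements. Let $j_\varepsilon=\lceil\log_2(1/\varepsilon)\rceil$ and $G=G_1\cup\dots\cup G_{j_\varepsilon}$, and set

$$S=\Big\{\zeta\in\mathbb R^G:\ \sum_{k\in G_j}|\zeta_k|^{4\kappa_0}\le KL^{\kappa_0}\text{ for }1\le j\le j_\varepsilon\Big\},$$

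$$\mathcal Z=\{\varepsilon\sigma(\zeta+h):\ \zeta\in S,\ h\in\mathbb R^G,\ \|h\|_2\le\sqrt{4pL}\}.$$

For $K$ large, Chebyshev's inequality shows that $\xi\mathbf 1_G$ violates each constraint of $S$ with probability at most $CK^{-2}L^{-\kappa_0}$. There are $O(L)$ constraints, so we can fix $K$ such that $\mathbb P(\xi\mathbf 1_G\in S)\ge1/2$. Then $\mathbb P(z\mathbf 1_G\notin\mathcal Z)\le\varepsilon^{2p}$. Note that $\mathcal Z$ is stable under multiplication of the coordinates by numbers in $[-1,1]$.

The procedure discards the largest part of the data that could be pure noise. Choose $B\subset G$ maximizing $\|x\mathbf 1_B\|$ subject to $x\mathbf 1_B\in2\mathcal Z$, and put

$$\hat\theta_\varepsilon=x\mathbf 1_{G_0}+x\mathbf 1_{G\setminus B}.$$

Let $\theta\in V(\rho)$. Three contributions to the risk are immediate.

- The set $G_0$ contributes $O(\varepsilon)$.
- Off $G_0\cup G$ we have $\varepsilon\sigma_k>1$, so these indices contribute at most $(1+\|\theta\|)I_\varepsilon(\theta)$.
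- The error on $G$ never exceeds $\|\theta\|+\|z\mathbf 1_G\|$, and $\varepsilon^p\nu(G)=O(L^{\kappa_0})$. By the Cauchy–Schwarz inequality, the event $\{z\mathbf 1_G\notin\mathcal Z\}$ contributes $O(\varepsilon L^{\kappa_0/p})$.

Suppose now that $z\mathbf 1_G\in\mathcal Z$, and put

$$H=\sup_{w\in\mathcal Z}\||\theta|\wedge|w|\|,\qquad B_0=\{k\in G:|\theta_k|\le|z_k|\}.$$

The oracle $x\mathbf 1_{G\setminus B_0}$ has error at most $H$ on $G$. On $B_0$ we have $|x|\le2|z|$, so $B_0$ satisfies the constraint. By maximality, $\|x\mathbf 1_{B_0\setminus B}\|\le\|x\mathbf 1_{B\setminus B_0}\|$. On $B\setminus B_0$ we have $|x|/2\le|\theta|$, and $x\mathbf 1_B/2\in\mathcal Z$, so $\|x\mathbf 1_{B\setminus B_0}\|\le2H$. The error of $\hat\theta_\varepsilon$ on $G$ is therefore at most $5H$.

It remains to prove that $H=O(\rho(\varepsilon))$. Let $w=\varepsilon\sigma(\zeta+h)\in\mathcal Z$ and $v=|\zeta|\wedge(|\theta|/(\varepsilon\sigma))$. For $i\ge0$, let $A_i=\{k\in G:2^i<v_k\le2^{i+1}\}$. Then

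$$\||\theta|\wedge|w|\|\le J_{\varepsilon\sqrt{4pL}}(\theta)+I_\varepsilon(\theta)+\sum_{i\ge0}2^{i+1}\varepsilon\,\nu(A_i)^{1/p}. \tag{12}$$

Each set $A_i\cap G_j$ has at most $n_i=\lfloor KL^{\kappa_0}2^{-4\kappa_0i}\rfloor$ elements, so only the $i$ with $n_i\ge1$ matter. Let $T_i$ consist of the $n_i$ indices of $A_i$ with the largest $\sigma_k$, or of all of $A_i$ if it has fewer elements. If $T_i\ne A_i$ and $\sigma_*=\min_{T_i}\sigma_k$, summation over the blocks $G_j$ gives

$$\nu(A_i\setminus T_i)\le n_i\sigma_*^p(1+1+2^{-p}+4^{-p}+\cdots)\le3\nu(T_i).$$

So the $i$-th term of the sum in (12) is at most $8\|u^i\|$, where $u^i=2^i\varepsilon\sigma\mathbf 1_{T_i}\le|\theta|$. Applying the definition of $J$ first to $u^i$ and then to each of its coordinates, we get

$$\|u^i\|\le\min\big\{J_{2^i\varepsilon\sqrt{n_i}}(\theta),\ n_i^{1/p}J_{2^i\varepsilon}(\theta)\big\}.$$

Both arguments $\eta$ of $J$ lie in $[\varepsilon,\varepsilon L^C]$, where $\bar\rho(\eta)\le C\rho(\varepsilon)(\eta/(\varepsilon\sqrt L))^\alpha$. Moreover, $\min(\alpha/2,1/p)=\alpha/(2\kappa)$ and $n_i^{1/(2\kappa)}\le n_i^{1/(2\kappa_0)}\le C4^{-i}\sqrt L$. Hence

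$$\|u^i\|\le C\rho(\varepsilon)\big(2^in_i^{1/(2\kappa)}/\sqrt L\big)^\alpha\le C2^{-i\alpha}\rho(\varepsilon).$$

Summing in (12) gives $H=O(\rho(\varepsilon))$, so $V(\rho)\subset SM(\hat\theta)$.

The same proof applies to each rate $\varepsilon^{\alpha'}$ with $\alpha\le\alpha'<1$, and $V(\varepsilon^{\alpha'})$ contains the finitely supported sequences. So $\hat\theta$ is adaptive, and part 2 is proved.

*Part 3.* For sufficiency, take $\kappa_0=1$ in the construction. For necessity, apply part 2 with some $\alpha\le2/p$. □

We finally return to the comparison between adaptive and linear estimates, with the cut-off now tuned to the rate. Suppose that $\sigma$ is non-decreasing, and put $\nu_m=\sum_{k\le m}\sigma_k^p$ and $m_\varepsilon=\max\{m\ge0:\nu_m\le t(\varepsilon)^p\}$. The projection on the first $m_\varepsilon$ coordinates has a stochastic term $O(\rho(\varepsilon))$, so its maxiset is

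$$\mathcal B(\rho)=\{\theta\in l_p:\ \|\theta\mathbf 1_{k>m_\varepsilon}\|=O(\rho(\varepsilon))\}.$$

Let $w_m=\sup\{\|\sigma h\mathbf 1_{k\le m}\|:\|h\|_2\le1\}$. It equals $\sigma_m$ if $p\ge2$, and the $l_{2p/(2-p)}$-norm of $(\sigma_k)_{k\le m}$ if $p<2$.

**Theorem 3** *Let $\sigma$ be non-decreasing and $\rho$ polynomial. The maxiset of some adaptive procedure contains $\mathcal B(\rho)$ if and only if $w_m\sqrt{\log\nu_m}=O(\nu_m^{1/p})$.*

**Proof of Theorem 3:** Under the condition, $w_{m_\varepsilon}\le Ct(\varepsilon)/\sqrt L$. Use (9) with $y=x\mathbf 1_{\{1,\dots,m_\varepsilon\}\setminus F}$ and

$$\tau=C_0\rho(\varepsilon)+\varepsilon w_{m_\varepsilon}\sqrt{4pL}=O(\rho(\varepsilon)).$$

For small $\varepsilon$ we have $F\subset\{1,\dots,m_\varepsilon\}$, so this estimate is within $\tau$ of the projection, and its maxiset contains $\mathcal B(\rho)$. It is adaptive by the argument following (9), applied to $f(\xi)=\|\varepsilon\sigma\xi\mathbf 1_{k\le m_\varepsilon}\|$.

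Suppose that the condition fails. For large $m$, choose $\varepsilon$ with $t(\varepsilon)^p=\nu_m$, so that $L\asymp\log\nu_m$. Choose $u\ge0$ supported in $\{1,\dots,m\}$ with $\|u\|=\rho(\varepsilon)$ and $\eta:=\|u/\sigma\|_2=\rho(\varepsilon)/w_m$. Then $\|u\mathbf 1_{k>m_{\varepsilon'}}\|\le\rho(\varepsilon')$ for every $\varepsilon'$, since the left side vanishes for $\varepsilon'\le\varepsilon$.

Along a subsequence, $\eta/(\varepsilon\sqrt L)\to0$. By (3) applied to $\bar\rho$, we can extract vectors $u^n$ with $\|u^n\|\ge4^n\bar\rho(\eta_n)$ and $\eta_n\to0$. The sequence $\theta=\sum_n2^{-n}u^n$ lies in $\mathcal B(\rho)$, but $J_{\eta_n}(\theta)\ge2^n\bar\rho(\eta_n)$, so $\theta\notin V(\rho)$. Since $\mathcal B(\rho)$ is solid, Theorem 2 concludes the proof. □

For $\sigma_k=\exp(k^b)$ with $0<b\le1$, we have $D(t)\asymp(\log t)^{1/b-1}$ and $\nu_m^{1/p}/w_m\asymp m^{(1-b)/\max(2,p)}$. Both quantities are bounded when $b>1$. At a polynomial rate with exponent $\alpha$, the three theorems thus give:

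- a linear procedure is best among all procedures if and only if $b\ge1$;
- a best adaptive procedure exists if and only if $b\ge2/(2+\max(2,\alpha p))$;
- an adaptive procedure does at least as well as the tuned projection if and only if $b\le2/(2+\max(2,p))$.

For $p=2$, the last two thresholds equal $1/2$. This value also marks a change of regime in the analysis of a Lepski-type rule by Li and Werner (2023).

Under exponential noise, the conclusion of Rivoirard (2004) is even reversed at his rate $(\varepsilon\sqrt{\log(1/\varepsilon)})^{2s/(2s+1)}$. For $\sigma_k=e^k$, the inequalities $\sup_k(|\theta_k|\wedge\eta\sigma_k)\le J_\eta(\theta)\le I_\eta(\theta)$ and the summation of geometric series give

$$V(\rho)=\{\theta:\theta_k=O(e^{-2sk})\}\subsetneq\{\theta:\theta_k=O(k^se^{-2sk})\}=W(\rho).$$

A projection estimate therefore outperforms every adaptive procedure. This is the maxiset counterpart of the logarithmic loss found by Tsybakov (2000).
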